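# A Critical Margin for Preference Assignment in Collaborative Metric Learning on Taxonomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-Promoting Collaborative Metric Learning (DPCML) represents a user by several vectors, and its adaptive rule gives about $\log N$ vectors to a user with $N$ interactions. We determine how many vectors its hinge loss requires on taxonomy feedback, where each category of a binary tree over $n$ items is the history of a user. Embeddings have norm at most $r$ and any dimension, and $\lambda$ is the hinge margin. For fixed $\lambda/r^2\le 2$, the least common number of vectors that gives zero loss is $\Theta(n^{1/\lfloor 4r^4/\lambda^2\rfloor})$. A rule that depends only on $N$, assigns $o(N)$ vectors and gives zero loss on every binary taxonomy exists if and only if $\lambda\le 4r^2/(3\sqrt3)$. At this critical margin, $O(N^{3/4})$ vectors suffice. On complete trees we determine the best margin of every nondecreasing rule up to absolute constants, and that of the logarithmic rule up to a factor $1+o(1)$. Finally, on complete trees with equally weighted levels, we find the exact exponent of the vector budget at which the optimal hard-negative risk vanishes. The results concern the margin and the hinge risk, not ranking accuracy, and the constructions do not impose the diversity regularizer.

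## 1 Introduction

Collaborative Metric Learning (CML) [3] places users and items in a Euclidean ball. It asks that each observed item be closer to its user than each unobserved item, by a fixed margin. Bao et al. [1], [2] proposed DPCML, which gives each user several vectors and scores an item by its distance to the nearest one.

The number of vectors is the main new design choice, and [1] offers two strategies. *Basic Preference Assignment* (BPA) gives everyone the same number $C$. *Adaptive Preference Assignment* (APA) is a heuristic that gives $\max(C_1,\lfloor\log_a N\rfloor)$ vectors to a user with $N$ interactions. The same work introduces DiHarS, which trains against the hardest negatives by minimizing a hinge surrogate of the one-way partial AUC (OPAUC). Its theoretical comparison with CML uses the fact that extra vectors cannot increase the optimal hinge risk. It does not say how many are needed to decrease it. We therefore ask:

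> *How fast must the number of user vectors grow with the history length to sustain a given margin?*

**Contributions.** We answer this question for taxonomy feedback. Here every user has a single interest, namely one category of a binary tree. Write $\gamma=\lambda/(2r^2)$ for the normalized margin.

- **An exact exponent for BPA.** For fixed $\gamma\le1$, zero loss on any binary taxonomy takes $\Theta(n^{1/\lfloor\gamma^{-2}\rfloor})$ vectors per user (Thm. 1).
- **A critical margin for adaptive rules.** Some sublinear rule fits all binary taxonomies if and only if $\gamma\le 2/(3\sqrt3)$ (Thm. 2).
- **The best margin of every nondecreasing rule.** On complete trees, $N^\alpha$ vectors sustain a margin of order $\sqrt\alpha$, and no more, as the catalog grows (Thm. 3). APA attains exactly $(1+o(1))\sqrt{\ln\ln n/\ln n}$ (Cor. 1).
- **A limit for DiHarS.** On complete trees with equally weighted levels and fixed $\gamma\le1$, the optimal risk under APA has the same limit as that of single-vector CML. We find the exponent of the budget at which this limit becomes zero (Thm. 4).

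Every lower bound on the number of vectors holds in every dimension.

## 2 Prior Arts

### 2.1 Multi-vector Representations

Scoring by the best of several user vectors goes back at least to Weston et al. [4]. Guo et al. [5] show that $N$ vectors make any $N$ individually accessible items jointly accessible. Jayaram [6] and Agarwal et al. [7] prove that a single vector can need a far larger *dimension* to imitate a multi-vector model. We leave the dimension free and bound the number of vectors at a prescribed margin.

### 2.2 Large-Margin Embeddings

For one vector per user, Forster et al. [8] show that half-intervals have optimal margin $\Theta(1/\log n)$. Bangachev et al. [9] find the margin $\Theta(N^{-1/2})$, and the dimension it needs, for arbitrary $N$-item histories. You et al. [10] give low-dimensional single-vector embeddings for retrieving ancestors in a hierarchy.

For several vectors, a coarse bound $\log(2C)=\Omega(\gamma^2\log n)$ can be obtained by standard methods: sketch the item vector and apply a one-way communication bound, as in [13], [14]. We do not claim that order of magnitude as new. To our knowledge, the exact exponent, the critical margin and the constructions whose budgets do not depend on the catalog size are new.

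We borrow several tools. The counting arguments use Novikoff's perceptron potential [11] and halving in the style of Littlestone [12]. Lemma 1 is the block decomposition of range searching [15], written as an embedding. Our random masks are a form of bit sampling [16].

### 2.3 Learning with Hard Negatives

The link between hard negative sampling and OPAUC appears in [17] and [1]. Schroff et al. [18] report that training on the hardest negatives can collapse an embedding. Thm. 4 gives noiseless data on which even the global optimum is asymptotically no better than a collapsed embedding.

## 3 Preliminary

### 3.1 DPCML and Its Margin

There are $n$ items. User $u$ has a history $\mathcal D_u^+$ of $N_u$ items, where $0<N_u<n$. The other items are the negatives of $u$. An embedding consists of item vectors $g_x$ and user vectors $g_u^1,\dots,g_u^{C_u}$, all of norm at most $r$, in some $\mathbb R^d$. Following [1], the score and the loss are

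$$s(u,x)=\min_{c\le C_u}\|g_u^c-g_x\|^2,\qquad [\lambda+s(u,x)-s(u,y)]_+\quad(x\in\mathcal D_u^+,\ y\notin\mathcal D_u^+).$$

We rescale so that $r=1$ and $\lambda=2\gamma>0$.

**Definition 1 (Fitting).** An embedding *fits* the feedback *with margin* $\gamma$ if every loss term is zero, that is, $s(u,y)-s(u,x)\ge2\gamma$ for all such $u,x,y$.

Scores lie in $[0,4]$, so $\gamma\le2$. Vectors can be duplicated, so a budget is an upper bound on $C_u$. The diversity regularizer of [1] is nonnegative, so our lower bounds on the loss remain valid when it is added.

### 3.2 Taxonomies and Assignment Rules

A *binary taxonomy* is a rooted tree in which every internal node has two children. Its $n\ge2$ leaves are the items. Every non-root node is a user, whose history is the set of leaves below it. We call this set a *category*.

The *complete taxonomy* $\mathcal T_J$ has items $x\in\{0,\dots,2^J-1\}$, with binary digits $x_0,\dots,x_{J-1}$ from the least significant up. For $0\le h<J$, the category $u_h(x)$ of *height* $h$ consists of the $2^h$ items that agree with $x$ in all digits $j\ge h$.

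Our constructions also cover users with several interests. A *$k$-segment history* is a union of at most $k$ intervals in a fixed order of the items. Every category of a taxonomy is a $1$-segment history in the left-to-right order of the leaves.

**Definition 2 (Assignment Rule).** A *rule* is a function $\phi$ from positive integers to positive integers. It imposes $C_u\le\phi(N_u)$. We write $\gamma_J(\phi)$ for the supremum of the margins with which $\mathcal T_J$ can be fitted under $\phi$.

Since $\mathcal T_{J+1}$ contains $\mathcal T_J$, the sequence $\gamma_J(\phi)$ is nonincreasing.

## 4 Methodology

We first give a simple embedding and explain its limitation, and then introduce masked embeddings. The deferred proofs are in Appendix A.

### 4.1 Motivating Example

**Lemma 1 (Layered Embedding).** *Fix $T$ partitions of the items. There are unit item vectors under which every history that is a union of $C$ parts, taken from any of the partitions, is fitted by $C$ vectors with margin $T^{-1/2}$.*

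*Proof.* Give each part of each partition its own orthonormal vector. Let $g_x$ be $T^{-1/2}$ times the sum of the vectors of the $T$ parts that contain $x$. A user takes the vectors of its parts. Its positives have score $2-2T^{-1/2}$ and its negatives have score $2$. ∎

On $\mathcal T_J$, the natural partitions are the categories at $T$ chosen heights. A sublinear rule needs ever larger parts as $J$ grows, so the number of layers grows and the margin tends to zero. To keep the margin fixed, users at different scales must share the same coordinates.

### 4.2 Masked Embeddings

**Definition 3 (Mask System).** A *mask system with margin* $\gamma$ consists of a random set $A\subseteq\{0,\dots,J-1\}$ and random weights $w_0,\dots,w_{J-1}\ge0$ on a finite probability space, together with fixed sets $K_h\subseteq\{0,\dots,h-1\}$. For every $h$ we require:

- **(M1)** $\mathbb E w_h^2\le1$, and $\mathbb E w_h$ equals a constant $\theta$ that does not depend on $h$;
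- **(M2)** $\mathbb E[w_h\mathbf 1\{j\in A\}]\ge\gamma$ for all $h\le j<J$;
- **(M3)** $A\cap\{0,\dots,h-1\}\subseteq K_h$ whenever $w_h>0$.

For each outcome, an item vector records the digits of the item that lie in $A$. A user of height $h$ looks only at outcomes that record few digits below $h$, and spends one vector on each value of those digits.

**Lemma 2 (Masked Embedding).** *Given a mask system with margin $\gamma$, there are item vectors under which every category of height $h$ is fitted by $2^{|K_h|}$ vectors with margin $\gamma$. If $|K_h|\le\alpha h$ for all $h$, where $0<\alpha\le1$, then under the same item vectors every $k$-segment history of size $N$ is fitted with margin $\gamma$ by at most $(4/\alpha)k^{1-\alpha}N^\alpha$ vectors.*

### 4.3 Two Mask Systems

**Proposition 1.** *For every $J$ there is a mask system with margin $2/(3\sqrt3)$ and $|K_h|\le 3h/4$.*

**Proposition 2.** *For every $J$ and every power of two $Q\ge2$, there is a mask system with margin $1/(14\sqrt Q)$ such that $K_h=\emptyset$ for $h<Q$ and $|K_h|\le8h/Q$ for $h\ge Q$.*

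## 5 Margin Analysis

We now give matching lower bounds. The proofs are in Appendix B.

### 5.1 Basic Preference Assignment

**Theorem 1 (Exact Exponent).** *Fix $0<\gamma\le1$ and let $T=\lfloor\gamma^{-2}\rfloor$. There is $c_\gamma>0$ such that, for every binary taxonomy with $n$ items, the least common budget $C$ that fits it with margin $\gamma$ satisfies*

$$c_\gamma\, n^{1/T}\le C\le 2T\lceil n^{1/T}\rceil .$$

**Remark 1.** The experiments of [1] use $\lambda\in\{1,1.5,2\}$. In the unit ball these values require $\Theta(n^{1/4})$, $\Theta(n)$ and $\Theta(n)$ vectors, respectively.

### 5.2 Adaptive Preference Assignment

The budget in Thm. 1 grows with the catalog, even for users with short histories. A rule sees only the history length, and this causes a sharp transition.

**Theorem 2 (Critical Margin).** *Let $\gamma^*=2/(3\sqrt3)$.*

*(a) The rule $\phi(N)=\lfloor N^{3/4}\rfloor$ fits every $\mathcal T_J$ with margin $\gamma^*$. Any feedback with $k$-segment histories can be fitted with margin $\gamma^*$ and $C_u\le6k^{1/4}N_u^{3/4}$.*

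*(b) If $\liminf_{h\to\infty}\phi(2^h)/2^h=0$, then $\lim_{J\to\infty}\gamma_J(\phi)\le\gamma^*$.*

*Hence a rule with $\phi(N)=o(N)$ that fits every binary taxonomy exists if and only if $\lambda\le4r^2/(3\sqrt3)\approx0.77\,r^2$.*

**Remark 2.** Raising the budget from $N^{3/4}$ to $N/\log\log N$ does not increase the limiting margin at all. In the unit ball, all three values of $\lambda$ in Remark 1 exceed the threshold. The constant comes from $\max_{0\le p\le1}p(1-p)^2=4/27$. In (a), $p$ is the probability that a mask omits a block of digits. In (b), it is an eigenvalue of an average of orthogonal projections.

The next theorem also covers slower rules.

**Theorem 3 (Margin of a General Rule).** *Let $\phi$ be nondecreasing and $J\ge2$. Put*

$$\alpha_J(\phi)=\min\Big\{1,\ \min_{1\le h<J}\frac{\log_2(2\phi(2^h))}{h}\Big\}.$$

*Then*

$$\tfrac1{60}\sqrt{\alpha_J(\phi)}\ \le\ \gamma_J(\phi)\ \le\ 5\sqrt{\alpha_J(\phi)} .$$

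*Moreover, for $0<\alpha\le1$, any feedback with $k$-segment histories can be fitted with margin $\sqrt\alpha/60$ and $C_u\le(4/\alpha)k^{1-\alpha}N_u^\alpha$.*

**Corollary 1 (Margin of APA).** *For $\phi(N)=\max(C_1,\lfloor\log_aN\rfloor)$ with fixed $C_1\ge1$ and $a>1$, and for $n=2^J\to\infty$,*

$$\gamma_J(\phi)=(1+o(1))\sqrt{\ln\ln n/\ln n}.$$

**Remark 3.** By Thm. 3, a nondecreasing rule keeps a positive margin on all $\mathcal T_J$ exactly when it grows at least like a positive power of $N$. Single-vector CML has margin $\Theta(1/\sqrt{\ln n})$, so APA gains only a factor of order $\sqrt{\ln\ln n}$ over it.

## 6 OPAUC-Oriented Risk Analysis

Training need not reach zero loss, so we now study the optimal value of the DiHarS risk. For $1\le U\le n/2$, let $y_{[1]},\dots,y_{[U]}$ be the $U$ negatives with the smallest scores for the user in question. On $\mathcal T_J$, with $x$ uniform, define

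$$\mathcal R_U=\frac1J\sum_{h=0}^{J-1}\mathbb E_x\,\frac1U\sum_{i=1}^U\big[\lambda+s(u_h(x),x)-s(u_h(x),y_{[i]})\big]_+ .$$

This is the risk of [1] when each category of height $h$ is shared by $2^h$ users, so that all levels have equal weight. Its false-positive range is $\beta=\Theta(U/n)$. Let $\mathcal R^*$ be the infimum of $\mathcal R_U$ over embeddings with $C$ vectors per user.

**Theorem 4 (Optimal DiHarS Risk).** *Fix $0<\gamma\le1$, $\alpha\ge0$ and $0<\kappa\le1$, and let $T=\lfloor\gamma^{-2}\rfloor$. Let $n=2^J\to\infty$ with $C=n^{\alpha+o(1)}$ and $U/n=n^{-\kappa+o(1)}$. Then*

$$\frac1\gamma\int_0^\gamma\big[\kappa-\alpha\lfloor t^{-2}\rfloor\big]_+dt-o(1)\ \le\ \frac{\mathcal R^*}{\lambda}\ \le\ [\kappa-\alpha T]_++o(1).$$

*In particular, $\mathcal R^*\to0$ if and only if $\alpha\ge\kappa/T$. If $\alpha=0$, then $\mathcal R^*\to\kappa\lambda$.*

The proof is in Appendix C.

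**Remark 4.** The theorem has three consequences on these instances.

1. The threshold budget is $\beta^{-1/T+o(1)}$, so narrowing the false-positive range costs polynomially many vectors.
2. APA gives every user between $1$ and $n^{o(1)}$ vectors. Its optimal risk therefore tends to $\kappa\lambda$, as does that of CML.
3. If $U$ is the length of a fixed recommendation list, then $\kappa=1$. The limit under APA is then $\lambda$, the risk of mapping everything to one point.

## 7 Conclusion

On binary taxonomies, a fixed margin requires polynomially many user vectors. Sublinear assignment by history length is possible exactly up to $\lambda=4r^2/(3\sqrt3)$. Under logarithmic assignment, zero loss on complete trees requires $r^2/\lambda$ to grow with the catalog.

These are limits of the training objective. A taxonomy can be ranked perfectly with one vector per user if the margin may shrink. The catalog sizes in the proof of Thm. 2(b) are very large, and we have not optimized them. We also leave open the exact best exponent of a power-law rule at each margin $\gamma\le\gamma^*$. Thm. 3 determines it up to a constant factor.

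## References

[1] S. Bao, Q. Xu, Z. Yang, Y. He, X. Cao, Q. Huang. Improved diversity-promoting collaborative metric learning for recommendation. arXiv:2409.01012, 2024.

[2] S. Bao, Q. Xu, Z. Yang, Y. He, X. Cao, Q. Huang. The minority matters: A diversity-promoting collaborative metric learning algorithm. *NeurIPS*, 2022.

[3] C.-K. Hsieh, L. Yang, Y. Cui, T.-Y. Lin, S. Belongie, D. Estrin. Collaborative metric learning. *WWW*, 2017.

[4] J. Weston, R. J. Weiss, H. Yee. Nonlinear latent factorization by embedding multiple user interests. *RecSys*, 2013.

[5] W. Guo, K. Krauth, M. I. Jordan, N. Garg. The stereotyping problem in collaboratively filtered recommender systems. *EAAMO*, 2021.

[6] R. Jayaram. Multi-vector embeddings are provably more expressive than single vector embeddings. arXiv:2606.23475, 2026.

[7] M. Agarwal, V. Agrawal, S. Basu, A. Garg, K. Shiragur. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494, 2026.

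[8] J. Forster, N. Schmitt, H. U. Simon, T. Suttorp. Estimating the optimal margins of embeddings in Euclidean half spaces. *Machine Learning*, 51, 2003.

[9] K. Bangachev, G. Bresler, J. Kogan, Y. Polyanskiy. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

[10] C. You, R. Jayaram, A. T. Suresh, R. Nittka, F. Yu, S. Kumar. Hierarchical retrieval: The geometry and a pretrain-finetune recipe. arXiv:2509.16411, 2025.

[11] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 2, 1988.

[13] I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. *Computational Complexity*, 8, 1999.

[14] H. Klauck. On Arthur Merlin games in communication complexity. *CCC*, 2011.

[15] J. L. Bentley, H. A. Maurer. Efficient worst-case data structures for range searching. *Acta Informatica*, 13, 1980.

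[16] P. Indyk, R. Motwani. Approximate nearest neighbors: Towards removing the curse of dimensionality. *STOC*, 1998.

[17] W. Shi, J. Chen, F. Feng, J. Zhang, J. Wu, C. Gao, X. He. On the theories behind hard negative sampling for recommendation. *WWW*, 2023.

[18] F. Schroff, D. Kalenichenko, J. Philbin. FaceNet: A unified embedding for face recognition and clustering. *CVPR*, 2015.

## Appendix A: Proofs for Masked Embeddings

### A.1 Proof of Lemma 2

Let $\mu$ be the probability measure. Take an orthonormal vector $e_{\omega,\sigma}$ for each outcome $\omega$ and each $\sigma\in\{0,1\}^{A(\omega)}$, and one more vector $e_*$. Write $x|_A$ for the digits of $x$ in $A$. Define the unit vectors

$$g_x=\sum_\omega\sqrt{\mu(\omega)}\;e_{\omega,\,x|_{A(\omega)}},\qquad \xi_h(x)=\sum_\omega\sqrt{\mu(\omega)}\,w_h(\omega)\,e_{\omega,\,x|_{A(\omega)}}+\sqrt{1-\mathbb Ew_h^2}\;e_* .$$

Then

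$$\langle\xi_h(x),g_y\rangle=\mathbb E\big[w_h\mathbf 1\{x|_A=y|_A\}\big].$$

This equals $\theta$ for $y=x$. If $y\notin u_h(x)$, then $x_j\ne y_j$ for some $j\ge h$, so by (M2) it is at most $\theta-\gamma$. By (M3), $\xi_h(x)$ takes at most $2^{|K_h|}$ values as $x$ runs over one category of height $h$.

Suppose a history is a union of categories, and give the user all these values for each of them. Its positives have score at most $2-2\theta$. Its negatives have score at least $2-2\theta+2\gamma$. This proves the first claim.

The maximal categories inside an interval of length $N$ cover it. There are at most two of each height, and their heights are at most $\log_2N$. The interval therefore costs at most

$$2N^\alpha/(1-2^{-\alpha})\le4N^\alpha/\alpha$$

vectors. Summing over at most $k$ disjoint intervals and using the concavity of $N^\alpha$ gives the second claim. A catalog whose size is not a power of two is first padded with unused items. ∎

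### A.2 Proof of Proposition 1

Split the digit positions into blocks $B_m=\{2^m-1,\dots,2^{m+1}-2\}$ for $m\ge0$, truncated at $J-1$. Add a dummy block $B_{-1}=\emptyset$. Omit each block independently with probability $1/3$, and let $A$ be the union of the others.

Given $h$, let $m\ge-1$ be the largest integer with $2^{m+1}-1\le h$. Then $B_m$ lies below $h$. Set

$$w_h=\sqrt3\cdot\mathbf 1\{B_m\text{ is omitted}\},\qquad K_h=\{0,\dots,h-1\}\setminus B_m .$$

We have $\mathbb Ew_h^2=1$ and $\mathbb Ew_h=1/\sqrt3$, which gives (M1). Property (M3) is immediate. Every $j\ge h$ lies in a later block, so

$$\mathbb E[w_h\mathbf 1\{j\in A\}]=\sqrt3\cdot\tfrac13\cdot\tfrac23=\tfrac{2}{3\sqrt3}.$$

Finally, $K_0=\emptyset$. For $h\ge1$ we have $m\ge0$ and $h<2^{m+2}$, so $|K_h|=h-2^m<3h/4$. ∎

### A.3 Proof of Proposition 2

Write $Q=2^q$ and $\gamma=1/(14\sqrt Q)$. Give digit $j$ the *position* $j+Q$. The positions lie in the *ranges* $R_m=[2^m,2^{m+1})$ with $m\ge q$. For $0\le i\le q$, cut each $R_m$ into $2^{q-i}$ consecutive *cells of level $i$*, each of length $2^{m-q+i}$. We keep only the finitely many ranges that contain a digit, and we ignore unused positions in a mask.

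**Step 1: the masks.** There are three kinds of outcome.

- *Near outcomes.* For each level $i$, each $1\le k\le2^{q-i}$ and each residue $\rho$ modulo $2i+1$, there is an outcome of probability $\mu_i=2^{i/2}/(40Q)$. Its mask is the union of the $k$-th cells of level $i$ in all $R_m$ with $m\equiv\rho$. The total probability is at most $\frac1{40}\sum_{i\ge0}(2i+1)2^{-i/2}<\frac12$.
- *Far outcomes*, of total probability $1/4$. Choose a uniform residue $\rho$ modulo $q+1$. Group the ranges into runs of $q+1$ consecutive indices, each run ending at an index congruent to $\rho$. The first and last runs may be truncated. Put each run in the mask independently with probability $1/2$.
- *The empty outcome.* Its mask is empty, and it has the remaining probability $\mu_\emptyset\ge1/4$.

**Step 2: the weights.** Fix $h$, and let $h+Q\in R_m$. Consider the suffix of $R_m$ that starts with the level-$0$ cell containing $h+Q$. Writing its number of level-$0$ cells in binary expresses it as a disjoint union of $b$ cells of distinct levels, where $1\le b\le q+1$. Set:

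- $w_h=\gamma/\mu_i$ on the near outcome determined by each of these cells and by $\rho\equiv m$, where $i$ is the level of the cell;
- $w_h=16(q+1)\gamma$ on the far outcomes in which $\rho\equiv m$ and the run ending at $m$ is omitted, an event of probability $1/(8(q+1))$;
- $w_h=(q+1-b)\gamma/\mu_\emptyset$ on the empty outcome, and $w_h=0$ elsewhere.

Then $\mathbb Ew_h=(q+3)\gamma$ for every $h$. Using $q+1\le Q$ and $q^2\le9Q/8$,

$$\mathbb Ew_h^2\le\gamma^2\Big(40Q\sum_{i\ge0}2^{-i/2}+32(q+1)+4q^2\Big)\le174\,Q\gamma^2\le1 .$$

This is (M1).

For (M2), a position of $R_m$ that is at least $h+Q$ lies in one of the $b$ cells, whose outcome contributes $\gamma$. A position in a later range lies in a later run, so the far outcomes contribute $16(q+1)\gamma\cdot\frac1{8(q+1)}\cdot\frac12=\gamma$.

**Step 3: the cost.** Let $K_h$ be the set of digits below $h$ that occur in some mask with $w_h>0$, so that (M3) holds. These digits have three sources.

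- The chosen cells in $R_m$ contribute fewer than $2^{m-q}$.
- The copies of a chosen level-$i$ cell in earlier ranges contribute at most $\sum_{l\ge1}2^{m-l(2i+1)-q+i}\le2^{m-q-i}$. Over all levels this is at most $2\cdot2^{m-q}$.
- The far masks omit the ranges $R_{m-q},\dots,R_m$, so they contribute only positions below $2^{m-q}$.

Hence $|K_h|\le4\cdot2^{m-q}\le4(h+Q)/Q$, which is at most $8h/Q$ for $h\ge Q$. If $h<Q$, then $m=q$. There are no earlier ranges and the level-$0$ cells of $R_q$ are single positions, so $K_h=\emptyset$. ∎

## Appendix B: Margin Bounds and Their Proofs

### B.1 Key Lemmas

Fix an embedding with at most $C$ vectors per user, a number $\tau_u$ for each user, and $\varepsilon,\delta>0$. Split the items into $\lceil1/(2\varepsilon)\rceil$ *norm classes*, so that within a class $\|g_x\|^2$ lies in an interval $[\nu,\nu+2\varepsilon]$.

For a given class and a vector $\xi$ of user $u$, put

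$$\theta_\xi=(\|\xi\|^2+\nu+2\varepsilon-\tau_u)/2 .$$

We say that $u$ *accepts* a point $z\in\mathbb R^d$ if $\langle\xi,z\rangle\ge\theta_\xi+\delta$ for some vector $\xi$ of $u$.

**Lemma 3 (Two-Sided Update).** *Fix a norm class, a user $u$, a point $z$ and $t>\varepsilon+\delta$.*

*(i) If $u$ accepts $z$, there is a point $z'$ such that every $x$ in the class with $s(u,x)\ge\tau_u$ satisfies $\|g_x-z'\|^2\le\|g_x-z\|^2-\delta^2$.*

*(ii) Otherwise there are points $z_1,\dots,z_C$ such that every $x$ in the class with $s(u,x)\le\tau_u-2t$ satisfies $\|g_x-z_c\|^2\le\|g_x-z\|^2-(t-\varepsilon-\delta)^2$ for some $c$.*

*Proof.* If $\|\xi\|\le1$ and $\langle\xi,g-z\rangle\ge\eta\ge0$, expanding the square gives

$$\|g-(z+\eta\xi)\|^2\le\|g-z\|^2-\eta^2. \tag{1}$$

(i) Let $\xi$ witness acceptance. If $s(u,x)\ge\tau_u$, then $\|\xi-g_x\|^2\ge\tau_u$, so $\langle\xi,g_x\rangle\le\theta_\xi$. Thus $\langle-\xi,g_x-z\rangle\ge\delta$, and (1) applies with $z'=z-\delta\xi$.

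(ii) If $s(u,x)\le\tau_u-2t$, the nearest vector $\xi=g_u^c$ satisfies $\langle\xi,g_x\rangle\ge\theta_\xi+t-\varepsilon$. Also $\langle\xi,z\rangle<\theta_\xi+\delta$. So (1) applies with $z_c=z+(t-\varepsilon-\delta)g_u^c$. ∎

**Lemma 4.** *Suppose a binary taxonomy with $n$ items is fitted with margin $\gamma>\varepsilon+\delta$ and at most $C$ vectors per user. Then there are integers $p_1,p_2\ge0$ with*

$$p_1\delta^2+p_2(\gamma-\varepsilon-\delta)^2\le1,\qquad n\le\lceil1/(2\varepsilon)\rceil\,3^{p_1}(3C)^{p_2}.$$

*Proof.* Let $\tau_u$ be the smallest score of a negative of $u$. Then the positives of $u$ have score at most $\tau_u-2\gamma$. Start with $z=0$, and let $S$ be the largest norm class.

While $|S|\ge2$, descend from the root, always to a child with the most elements of $S$. Stop at the first node $u$ that contains at most $2|S|/3$ of them. This node is not the root, and it contains more than $|S|/3$ of them. Apply Lemma 3 with $t=\gamma$.

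- In case (i), replace $z$ by $z'$ and $S$ by $S\setminus\mathcal D_u^+$. This keeps at least a third of $S$.
- In case (ii), choose the $z_c$ that serves the most elements of $S\cap\mathcal D_u^+$. Replace $z$ by $z_c$ and $S$ by those elements. This keeps at least a $1/(3C)$ fraction of $S$.

The set $S$ shrinks strictly and stays nonempty, so it ends as a single item $x$. Let $p_1$ and $p_2$ count the steps of the two kinds. The fractions above give the second inequality. The quantity $\|g_x-z\|^2$ starts at no more than $1$, drops at every step by the amount in Lemma 3, and stays nonnegative. This gives the first. ∎

**Lemma 5.** *If $\mathcal T_J$ is fitted with margin $\gamma$ and at most $C$ vectors per user, then*

$$\gamma\ \le\ \frac1{2J}+\frac{\sqrt{\ln(3C)}+\sqrt{\ln3}}{\sqrt{\ln(2^J/J)}}\ \le\ 5\sqrt{\frac{\log_2(2C)}{J}} .$$

*Proof.* Let $\varepsilon=1/(2J)$ and $\Sigma=\sqrt{\ln(3C)}+\sqrt{\ln3}$. We may assume $\gamma>\varepsilon$. Take $\delta=(\gamma-\varepsilon)\sqrt{\ln3}/\Sigma$, so that $\gamma-\varepsilon-\delta=(\gamma-\varepsilon)\sqrt{\ln(3C)}/\Sigma$. Lemma 4 gives

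$$\ln(2^J/J)\le p_1\ln3+p_2\ln(3C)\le\Sigma^2/(\gamma-\varepsilon)^2,$$

which is the first inequality. The second follows from $2^J/J\ge2^{J/3}$ and $\log_2(3C)\le1.6\log_2(2C)$. ∎

### B.2 Proof of Theorem 1

Since $(T+1)\gamma^2>1$, we can choose $\varepsilon=\delta<\gamma/2$, depending only on $\gamma$, with $(T+1)(\gamma-2\delta)^2>1$. In Lemma 4 this forces $p_2\le T$ and $p_1\le\delta^{-2}$. Hence

$$n\le\lceil1/(2\delta)\rceil\,3^{1/\delta^2}(3C)^T,$$

which is the lower bound.

For the upper bound, number the leaves $0,\dots,n-1$ from left to right and let $B=\lceil n^{1/T}\rceil$. For $0\le i<T$, partition the items by the value of $\lfloor x/B^i\rfloor$. A category is an interval, and the maximal parts inside it cover it. The coarsest partition has at most $B$ parts. In any other partition, the parts that are needed lie in the at most two parts of the next partition that the interval meets without containing, so there are at most $2B$ of them. Lemma 1 gives margin $T^{-1/2}\ge\gamma$ with at most $2TB$ vectors. ∎

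### B.3 Proof of Theorem 2

Part (a) follows from Proposition 1 and Lemma 2 with $\alpha=3/4$.

For (b), suppose that every $\mathcal T_J$ can be fitted under $\phi$ with margin $\gamma\in(0,2]$. We show that $\gamma\le\gamma^*$.

**Step 1: clusters and projections.** Fix $0<\delta<1$ and let $k=\lceil1/\delta\rceil$. By Ramsey's theorem there is an $M$ such that every coloring of the pairs from $\{1,\dots,M\}$ with $\lceil2/\delta\rceil$ colors has $2k$ indices whose pairs all share one color. By the assumption on $\phi$, we can choose heights $h_1<\dots<h_M$ with

$$2^{h_{j-1}}\phi(2^{h_j})\le\delta\,2^{h_j}\qquad(2\le j\le M).$$

Fix an embedding that fits $\mathcal T_J$ for $J=h_M+1$.

Let $\xi_j(x)$ be the vector of the user $u_{h_j}(x)$ that is nearest to $g_x$, with ties broken by index. Put two items in the same *$j$-cluster* if they have the same category at height $h_j$ and the same $\xi_j$. There are at most $n\phi(2^{h_j})/2^{h_j}$ such clusters.

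Let $H$ be the space of maps from items to $\mathbb R^d$, with inner product $\mathbb E_x\langle f(x),f'(x)\rangle$ for uniform $x$. Averaging over $j$-clusters is an orthogonal projection $P_j$ on $H$. The maps $g:x\mapsto g_x$ and $\xi_j$ have norm at most $1$, and $P_j\xi_j=\xi_j$. Put $f_j=(I-P_j)g$, so that $\|f_j\|\le1$.

**Step 2: a cluster at a greater height consists mostly of negatives.** Let $i<j$. Draw $x$ uniformly, and draw $y$ uniformly from the $j$-cluster of $x$. Then $y$ is also uniform. The expected reciprocal size of the cluster of $x$ is the number of clusters divided by $n$. Therefore

$$\Pr[y\in u_{h_i}(x)]\le2^{h_i}\phi(2^{h_j})/2^{h_j}\le\delta .$$

Consider

$$Z=\|\xi_i(x)-g_y\|^2-\|\xi_i(x)-g_x\|^2 .$$

Always $Z\ge-4$. If $y\notin u_{h_i}(x)$, then $Z\ge s(u_{h_i}(x),y)-s(u_{h_i}(x),x)\ge2\gamma$. Since $\mathbb E\|g_y\|^2=\mathbb E\|g_x\|^2$, we have $\mathbb EZ=2\langle\xi_i,f_j\rangle$. Hence

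$$\langle\xi_i,f_j\rangle\ge\gamma(1-\delta)-2\delta\ge\gamma-4\delta\qquad(i<j). \tag{2}$$

**Step 3: two close averages.** Split $[-1,1]$ into $\lceil2/\delta\rceil$ intervals of length at most $\delta$. Color the pair $\{i,j\}$ by the interval that contains $\langle f_i,f_j\rangle$. We obtain $2k$ indices whose pairwise inner products lie in $[c,c+\delta]$ for some $c\ge-1$.

Let $F$ be the first $k$ of these indices and $F'$ the last $k$. Let $\bar f$ and $\bar f'$ be the averages of the $f_j$ over $F$ and over $F'$. Each has squared norm at most

$$\tfrac1k+(1-\tfrac1k)(c+\delta)\le c+\delta+\tfrac2k,$$

and $\langle\bar f,\bar f'\rangle\ge c$. So $\|\bar f-\bar f'\|^2\le2\delta+4/k\le6\delta$.

For every $i\in F$, we use $P_i\xi_i=\xi_i$ and average (2) over $j\in F'$ to get

$$\|P_i\bar f\|\ge\langle\xi_i,\bar f\rangle\ge\langle\xi_i,\bar f'\rangle-\sqrt{6\delta}\ge\gamma-4\delta-\sqrt{6\delta}. \tag{3}$$

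**Step 4: the spectral bound.** The operator $\bar P=\frac1k\sum_{i\in F}P_i$ is self-adjoint with spectrum in $[0,1]$, and $\bar f=(I-\bar P)g$. Thus

$$\frac1k\sum_{i\in F}\|P_i\bar f\|^2=\langle\bar P\bar f,\bar f\rangle=\langle\bar P(I-\bar P)^2g,g\rangle\le\max_{0\le p\le1}p(1-p)^2=\frac4{27}.$$

Together with (3), this gives $\gamma\le\sqrt{4/27}+4\delta+\sqrt{6\delta}$. Letting $\delta\to0$ proves (b). ∎

### B.4 Proof of Theorem 3

For $1\le h<J$, the taxonomy $\mathcal T_J$ contains a copy of $\mathcal T_{h+1}$ whose users have at most $\phi(2^h)$ vectors. Lemma 5 gives

$$\gamma_J(\phi)\le5\sqrt{\log_2(2\phi(2^h))/h}.$$

Together with $\gamma_J(\phi)\le2$, this is the upper bound.

For $0<\alpha\le1$, take a power of two $Q\in[9/\alpha,18/\alpha)$. Proposition 2 gives a mask system with margin $1/(14\sqrt Q)\ge\sqrt\alpha/60$ and $|K_h|\le\alpha h$. Lemma 2 then gives the claim on $k$-segment histories.

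Now let $\alpha=\alpha_J(\phi)$. For $h<Q$, one vector suffices. For $Q\le h<J$,

$$|K_h|\le 9h/Q-1\le\alpha h-1\le\log_2\phi(2^h).$$

So the embedding respects $\phi$, which proves the lower bound. ∎

### B.5 Proof of Corollary 1

Every user has $O(J)$ vectors. The first inequality of Lemma 5 therefore gives $\gamma_J(\phi)\le(1+o(1))\sqrt{\ln J/\ln n}$.

For the converse, set $h_1=0$ and $h_{i+1}=h_i+1+\lfloor\log_2\phi(2^{h_i})\rfloor$. Apply Lemma 1 to the partitions into categories of height $h_i$, for all $h_i<J$. A user of height $h\in[h_i,h_{i+1})$ needs $2^{h-h_i}\le\phi(2^{h_i})\le\phi(2^h)$ vectors.

At most $1+J/(\log_2J)^2$ of the $h_i$ lie below $J/(\log_2J)^2$. Above that value, consecutive $h_i$ differ by at least $(1-o(1))\log_2J$. So there are at most $(1+o(1))J/\log_2J$ partitions, and the margin is at least $(1-o(1))\sqrt{\ln J/\ln n}$. Finally, $\ln J=(1+o(1))\ln\ln n$. ∎

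## Appendix C: Proof of Theorem 4

### C.1 Upper Bound

Let $h_0=\max(0,\lfloor\log_2(U/J)\rfloor)$ and $\ell=1+\lfloor\log_2C\rfloor$. Use the embedding of Lemma 1 for the categories at those heights $h_0+i\ell$, $0\le i<T$, that are below $J$. There are three kinds of user.

- A user of height $h\in[h_0,h_0+T\ell)$ is a union of at most $2^{\ell-1}\le C$ parts. Its loss is zero.
- A user of height $h<h_0$ takes the vector of the height-$h_0$ category that contains it. Its loss is $\lambda$ against at most $2^{h_0}\le U/J$ negatives and zero against the rest. Its risk is at most $\lambda/J$.
- Any other user takes the zero vector and has risk $\lambda$.

Hence

$$\mathcal R^*/\lambda\le\big(1+[J-h_0-T\ell]_+\big)/J=[\kappa-\alpha T]_++o(1).$$

### C.2 Lower Bound

**Step 1: reduction to gaps.** Fix an embedding. Let $\tau_u=s(u,y_{[U]})$ and

$$\Delta_h(x)=\tfrac12\big(\tau_{u_h(x)}-s(u_h(x),x)\big).$$

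Every hinge term for the pair $(h,x)$ is at least $2[\gamma-\Delta_h(x)]_+$. So, for uniform $h$ and $x$,

$$\frac{\mathcal R_U}{\lambda}\ge\frac1\gamma\int_0^\gamma\Pr[\Delta_h(x)<t]\,dt .$$

Fix $t\in(0,\gamma]$ and let $L=\lfloor t^{-2}\rfloor$. We will show, uniformly over embeddings, that

$$\Pr[\Delta_h(x)\ge t]\le1-\kappa+\alpha L+o(1). \tag{4}$$

Fatou's lemma, applied along a sequence of nearly optimal embeddings, then gives the lower bound.

**Step 2: exceptional items.** Choose $\varepsilon=\delta<t/2$ with $(L+1)(t-2\delta)^2>1$. Let $h_*=\lceil\log_2(JU)\rceil$. Call $x$ *exceptional* if, for some $h_*\le h<J$, the sibling $u'$ of $u_h(x)$ satisfies $s(u',x)<\tau_{u'}$.

Each user has fewer than $U$ negatives with score below its $\tau$, and there are $n/2^h$ categories of height $h$. So the fraction of exceptional items is at most $\sum_{h\ge h_*}U2^{-h}\le2/J$.

**Step 3: an encoding.** Let $G(x)$ be the number of heights $h\in[h_*,J)$ with $\Delta_h(x)\ge t$. To encode a non-exceptional item $x$, record its norm class and set $z=0$. For $h=J-1,\dots,h_*$ in decreasing order, let $u=u_h(x)$ and let $u'$ be its sibling. Follow the first case that applies.

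1. If $u'$ accepts $z$, add $(h,x_h)$ to a list and update $z$ by Lemma 3(i) for $u'$.
2. If $u$ accepts $z$, record nothing.
3. If $\Delta_h(x)\ge t$, update $z$ to a point $z_c$ that serves $x$ in Lemma 3(ii) for $u$, and add $(h,x_h,c)$ to the list.
4. Otherwise append $x_h$ to a bit string.

Finally, append all remaining digits of $x$ to the bit string.

A decoder that knows the embedding can recover the digits from the top down while tracking $z$. If $h$ is in the list, it reads $x_h$ there and repeats the update. If $h$ is not in the list and one of the two children accepts $z$, then case 2 occurred and that child is $u$. Otherwise it reads the next bit of the string. So the encoding is injective, and it stays so if the string is padded.

**Step 4: counting.** The quantity $\|g_x-z\|^2$ starts at no more than $1$. In case 1 it drops by at least $\delta^2$, because $x$ is not exceptional. In case 3 it drops by at least $(t-2\delta)^2$. So case 1 occurs at most $\delta^{-2}$ times and case 3 at most $L$ times. The number of possible pairs of a class and a list is therefore at most

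$$W=\lceil1/(2\delta)\rceil\,(2J+1)^{1/\delta^2}(2JC+1)^L .$$

No height counted by $G(x)$ falls in case 4, so the bit string has length at most $J-G(x)$. Put

$$G_0=\lceil\log_2(JW)\rceil=L\log_2C+O_t(\log J).$$

At most $W2^{J-G_0}\le n/J$ non-exceptional items have $G(x)\ge G_0$. Consequently

$$\Pr[\Delta_h(x)\ge t]\le\frac{h_*+G_0+3}{J}=1-\kappa+\alpha L+o(1),$$

which is (4).

### C.3 The Two Consequences

If $\alpha\ge\kappa/T$, the upper bound tends to zero. If $\alpha<\kappa/T$, the integrand in the lower bound equals $\kappa-\alpha T>0$ on the interval $((T+1)^{-1/2},\gamma]$, which has positive length. Then $\mathcal R^*$ stays bounded away from zero. For $\alpha=0$, both bounds on $\mathcal R^*/\lambda$ tend to $\kappa$. ∎
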